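\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\script}[1]{\mathcal{#1}}

\begin{document}

\title{Nested Information and the Invariance of Capacity Regions in Finite State Queueing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neely showed that rate stability, mean rate stability, steady state stability and strong stability give the same capacity region when one controller observes an exogenous state with decaying memory. We determine how far this invariance extends when the state is hidden, depends on past actions, and is influenced by an adaptive adversary. State, action and signal sets are finite, exogenous arrivals are bounded and i.i.d., transitions do not depend on backlog, and the controllers know the model and share randomness. The state need not be ergodic or mixing.

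If information is \emph{nested}, so that each controller sees everything seen by the next, the four regions agree up to boundary points. Finite memory policies support all interior rates with exponential backlog tails, and a single randomized adversary forces linear growth of expected backlog at all exterior rates under every policy. The same holds without nesting if the adversary chooses the initial state. With a known initial state and two controllers whose information is not nested, invariance fails: the interiors of the four regions can be any finite unions of open boxes with a corner at the origin that respect the known implications between the definitions. Thus, for a known initial state, an assignment of sensors to controllers guarantees invariance if and only if the sensor sets are totally ordered by inclusion.
\end{abstract}

\section{Introduction}

This paper asks when the capacity region of a queueing network is independent of the definition of stability. Neely \cite{neely} compared four standard definitions: rate stability, mean rate stability, steady state stability and strong stability. He proved that they give the same region, up to its boundary, when one controller observes a stationary state process that it cannot influence. That proof assumes bounded second moments and a decaying memory property. Like the max-weight theory of \cite{tass}, it rests on a description of the region by stationary randomized decisions.

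Many networks have no such description. Channel states can be hidden, actions can change the state irreversibly, a jammer can react to what it hears, and decisions can be divided among controllers with different information. We treat a finite state model with all of these features. Its state, action and signal sets are finite, its exogenous arrivals are bounded and i.i.d., and its transitions do not depend on backlog. The controllers know the model and the arrival rates, and they share randomness.

We first show that the four regions agree up to boundary points whenever the information of the controllers is \emph{nested} (Theorem \ref{thm:main}). This includes every network with one controller, however little it observes. The common region is a finite union of closed convex sets. In its interior, a finite memory policy gives exponential backlog tails against all adversaries. Outside it, one fixed randomized adversary defeats every policy, including policies designed for that adversary. The same conclusions hold without nesting if the adversary chooses the initial state.

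We then show that nesting cannot be dropped when the initial state is known. With two controllers and no adversary, the interiors of the four regions can be any finite unions of open boxes with a corner at the origin, subject only to the implications proved in \cite{neely} (Theorem \ref{thm:two}). Hence an assignment of sensors to controllers guarantees invariance exactly when the sensor sets form a chain (Theorem \ref{thm:dichotomy}). We also show that invariance can fail with one controller if side constraints are imposed in expectation, as they are in \cite{neely} (Theorem \ref{thm:expect}).

As an example, take one queue and two controllers, and let the first controller overhear the signal of the second through a channel with erasure probability $\eta$. If $\eta=0$, the four capacities are equal in every such network. For each $\eta>0$, there is a network whose capacity is $1$ under strong stability, $2$ under steady state stability, $3$ under rate stability and $4$ under mean rate stability. There is another in which the values $2$ and $3$ are exchanged.

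The positive result is proved by restarting weakly stable policies. There are two obstacles. A restart discards information that may be needed to avoid an irreversible error. Also, the time a weakly stable policy needs to approach its long run rates need not be bounded over all adversaries. Nesting overcomes the first obstacle. We overcome the second by a minimax argument over plans of \emph{different} lengths, after which each plan is reweighted inversely to its length.

Capacity regions for an observed, action dependent state and one controller are described in \cite{mdpn}. Hidden Markov channels are treated through inner bounds in \cite{li-neely}. Several long run averages in turn based stochastic games with perfect information are treated in \cite{chatterjee-doyen}. Finite memory is shown to be nearly optimal for one expected average in a partially observed decision process in \cite{csz}. With both a hidden state and an adversary, finite horizon values need not converge \cite{ziliotto}, and recent positive results assume a Doeblin condition \cite{doeblin}. Theorem \ref{thm:main} needs no such condition because stability tolerates no positive probability of lasting overload. Its exchange of quantifiers between policy and adversary is analogous to Blackwell's criterion for approaching a convex set \cite{blackwell}. Approachability is studied under partial monitoring in \cite{perchet} and with absorbing states in \cite{flp}.

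Several of our tools come from the theory of distributed synthesis, where nested information separates decidable from undecidable problems \cite{peterson-reif,pnueli-rosner,finkbeiner-schewe}. The comparison of states of knowledge by homomorphisms, and the finiteness property in Lemma \ref{lem:finite}, are from \cite{bkp}. The adversary in Lemma \ref{lem:guess}, which guesses a finite history, follows the qualitative determinacy arguments of \cite{bgg}. The test in Section \ref{sec:two}, which checks two controllers against each other, adapts a device of \cite{peterson-reif,pnueli-rosner}. The minimax step in Lemma \ref{lem:minimax} is related to Mazur's lemma, which turns bounded pointwise convergence of continuous functions on a compact space into uniform convergence of convex combinations.

\section{The Network Model}

\subsection{Queues and States}

There are $K$ queues, $N$ controllers and one adversary. On slot $t\in\{0,1,2,\ldots\}$ the network has a state $s(t)\in\script{S}$. Controller $i$ chooses an action $\alpha_i(t)\in\script{A}_i$, and the adversary simultaneously chooses $\beta(t)\in\script{B}$. An \emph{outcome}
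\[ \omega(t)=\big(s(t+1),\,o_0(t),\ldots,o_N(t),\,\bv{b}(t),\,\bv{y}(t)\big) \]
is then drawn, using fresh randomness, from a distribution $P(\cdot\,|\,s(t),\bv{\alpha}(t),\beta(t))$. The adversary receives the signal $o_0(t)\in\script{O}_0$, and controller $i$ receives $o_i(t)\in\script{O}_i$. All of these sets, and the set of outcomes, are finite. The kernel $P$ is otherwise arbitrary. We say there is no adversary if $|\script{B}|=1$.

The queues start empty and evolve by
\begin{equation}\label{eq:q}
Q_k(t+1)=\max[Q_k(t)-b_k(t),0]+y_k(t)+a_k(t).
\end{equation}
Here $b_k(t)$ is the offered service. It may be negative, so that virtual queues are included. The term $y_k(t)\geq0$ represents state dependent arrivals or transfers from other queues, with idle fill if the sending queue is short of data. The exogenous arrival vectors $\bv{a}(t)$ are non-negative, bounded and i.i.d.\ with mean $\lam$. For each $\lam\geq\bv{0}$ we fix one such arrival distribution. The results hold for any choice.

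Write $x_k(t)=y_k(t)-b_k(t)$, and let $C$ be an upper bound on $a_k(t)+y_k(t)$. For a real sequence $z$, define
\[ W[z](t)=\max_{0\leq v\leq t}\ \sum_{n=v}^{t-1}z(n). \]
Then $W[z](t+1)=\max[W[z](t)+z(t),0]$ and $W[z+z']\leq W[z]+W[z']$. Equation (\ref{eq:q}) says that $Q_k(t+1)$ is the larger of $Q_k(t)+a_k(t)+x_k(t)$ and $a_k(t)+y_k(t)$. Induction therefore gives
\begin{equation}\label{eq:sandwich}
W[a_k+x_k](t)\leq Q_k(t)\leq C+W[a_k+x_k](t).
\end{equation}

\subsection{Policies and Adversaries}

Under a \emph{policy}, the action of controller $i$ is a measurable function of its own past signals, the past exogenous arrivals, and a random seed shared by the controllers. A controller whose signal contains $b_k(t)$ and $y_k(t)$ can thus base its decisions on $Q_k(t)$. Under an \emph{adversary strategy}, $\beta(t)$ is a measurable function of the adversary's past signals and its own seed. The two seeds, the arrivals and the randomness used to draw outcomes are mutually independent.

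We consider two initial conditions. With a \emph{known start}, $s(0)$ is a given state. With an \emph{arbitrary start}, the adversary chooses $s(0)$ as a function of its seed, and the controllers are not told the choice.

\subsection{Four Forms of Stability}

A queue $Q(t)$ is \emph{rate stable} if $Q(t)/t\to0$ with probability $1$, and \emph{mean rate stable} if $\E[Q(t)]/t\to0$. It is \emph{steady state stable} if
\[ \lim_{M\to\infty}\limsup_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\Pr[Q(n)>M]=0, \]
and \emph{strongly stable} if $\limsup_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\E[Q(n)]<\infty$. We use two facts from \cite{neely} about queues of the form (\ref{eq:q}) with uniformly bounded arrivals and service.

\emph{Fact 1} \cite[Theorems 1, 4 and 5]{neely}: Strong stability implies rate stability and steady state stability. Each of these implies mean rate stability.

\emph{Fact 2} \cite[Theorem 2(a)]{neely}: If the time averages of total arrivals and offered service converge with probability $1$ to constants $a_{av}\leq b_{av}$, the queue is rate stable.

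Let $\Lambda_{\rm rate}$ be the set of $\lam\geq\bv{0}$ for which some policy makes all queues rate stable under every adversary strategy. Define $\Lambda_{\rm mean}$, $\Lambda_{\rm steady}$ and $\Lambda_{\rm strong}$ in the same way. By Fact 1,
\begin{equation}\label{eq:lattice}
\begin{gathered}
\Lambda_{\rm strong}\subseteq\Lambda_{\rm rate}\cap\Lambda_{\rm steady},\\
\Lambda_{\rm rate}\cup\Lambda_{\rm steady}\subseteq\Lambda_{\rm mean}.
\end{gathered}
\end{equation}
Interiors are always taken in $\mathbb{R}^K$.

\section{The Capacity Region}

\subsection{Network Assumptions}

Until Section \ref{sec:counter} we suppose that one of the following holds.

\emph{Assumption A1 (nested information):} The start is known, and there are functions $\psi_i$ such that every outcome satisfies $o_{i+1}=\psi_i(o_i)$ for $1\leq i<N$.

\emph{Assumption A2:} The start is arbitrary.

Neither assumption restricts what the adversary observes. The nesting condition is vacuous when $N=1$.

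\subsection{Situations and Plans}

To restart a policy, we must describe what the controllers know about the state and about each other.

\begin{defn}
A \emph{situation} is a finite non-empty set $U$ of \emph{cases}, together with a state $s(u)\in\script{S}$ for each $u\in U$ and equivalence relations $\sim_1,\ldots,\sim_N$ on $U$. It is \emph{nested} if $u\sim_i v$ implies $u\sim_{i+1}v$ for $1\leq i<N$.
\end{defn}

The relation $u\sim_i v$ means that controller $i$ cannot tell the two cases apart. With a known start, the initial situation $U_0$ has one case. With an arbitrary start, $U_0$ has one case for each state, and every pair of cases is related by every $\sim_i$.

A \emph{pure policy} $\sigma$ for $U$ specifies an action $\sigma_i(u,h)\in\script{A}_i$ for each controller $i$, case $u$ and finite string $h$ of signals in $\script{O}_i$. We require $\sigma_i(u,h)=\sigma_i(v,h)$ whenever $u\sim_i v$. A \emph{plan} $p$ of length $L_p\geq1$ is defined in the same way, but only for strings shorter than $L_p$. There are finitely many plans of each length.

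A \emph{scenario} for $U$ is a pair $e=(u,\tau)$, where $u\in U$ and $\tau$ maps finite strings of signals in $\script{O}_0$ to $\script{B}$. In this scenario the network starts in $s(u)$, controller $i$ uses $\sigma_i(u,\cdot)$, and the adversary uses $\tau$. The sets of pure policies and of scenarios are compact and metrizable in the product topology. A \emph{mixed policy} $\pi$ and a \emph{mixed scenario} $\mu$ are Borel probability measures on these sets. We write $\E_{\pi,\mu}$ for expectation when they are sampled independently.

Adversary strategies correspond to mixed scenarios for $U_0$. A policy becomes a pure policy for $U_0$ once its seed and the whole arrival sequence are fixed. Hence every policy generates the same law of outcomes as some mixed policy for $U_0$, whatever the adversary strategy.

A \emph{run} of a plan $p$ of length $L$ is a list
\[ r=(u,\beta(0),\omega(0),\ldots,\beta(L-1),\omega(L-1)) \]
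for which
\[ P(r)=\prod_{t=0}^{L-1}P(\omega(t)\,|\,s(t),\bv{\alpha}(t),\beta(t))>0, \]
where $s(0)=s(u)$ and the actions $\bv{\alpha}(t)$ are those prescribed by $p$. The runs form a new situation $U^p$. The state of a run is its final state $s(L)$. Two runs are related by $\sim_i$ if their initial cases are related by $\sim_i$ and they give controller $i$ the same signals. Under A1, if $U$ is nested then so is $U^p$.

A \emph{homomorphism} $\phi:U\to V$ is a map with $s(\phi(u))=s(u)$ such that $u\sim_i v$ implies $\phi(u)\sim_i\phi(v)$. Two situations are \emph{equivalent} if there are homomorphisms in both directions.

\begin{lem}\label{lem:finite}
For given $\script{S}$ and $N$, the nested situations fall into finitely many equivalence classes.
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

Under A1, let $\script{R}$ be a finite list of nested situations that contains $U_0$ and a member of every class. Under A2, let $\script{R}=\{U_0\}$.

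\subsection{Definition of the Region}

Fix $\script{G}\subseteq\script{R}$ with $U_0\in\script{G}$. A plan $p$ for $U$ is \emph{$\script{G}$-safe} if $U^p$ has a homomorphism into a member of $\script{G}$. A \emph{frame rule} for $\script{G}$ assigns to each $U\in\script{G}$ a distribution $\rho_U$ on finitely many $\script{G}$-safe plans for $U$. These plans may have different lengths, and $L$ denotes the length of the one drawn. The rule \emph{supports $\lam\in\mathbb{R}^K$ with tolerance $\epsilon$} if
\begin{equation}\label{eq:support}
\lambda_k+\frac{\E_{\rho_U,e}\left[\sum_{n=0}^{L-1}x_k(n)\right]}{\E_{\rho_U}[L]}\leq\epsilon
\end{equation}
for all $k$, all $U\in\script{G}$ and all scenarios $e$ for $U$. Let $\Lambda(\script{G})$ be the set of $\lam\in\mathbb{R}^K$ such that, for every $\epsilon>0$, some frame rule for $\script{G}$ supports $\lam$ with tolerance $\epsilon$. Define
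\[ \Lambda=\bigcup_{\script{G}:\ U_0\in\script{G}\subseteq\script{R}}\Lambda(\script{G}). \]

Each $\Lambda(\script{G})$ is closed, since a small change in $\lam$ can be absorbed in the tolerance. Membership is also preserved when components of $\lam$ are decreased. To see that $\Lambda(\script{G})$ is convex, take two rules and $\theta\in[0,1]$. For each $U$, mix $\rho_U$ and $\rho_U'$ with weights proportional to $\theta/\E_{\rho_U}[L]$ and $(1-\theta)/\E_{\rho'_U}[L]$. In every scenario, the ratio in (\ref{eq:support}) becomes the combination of the two original ratios with weights $\theta$ and $1-\theta$.

Thus $\Lambda$ is a finite union of closed convex sets. It need not be convex, as an irreversible choice between two service vectors shows.

\begin{thm}[Invariance Theorem]\label{thm:main}
Suppose A1 or A2 holds.

(a) There is an adversary strategy $\mu^*$ such that, for every $\lam\geq\bv{0}$ outside $\Lambda$ and every policy,
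\[ \liminf_{t\to\infty}\frac1t\sum_{k=1}^K\E[Q_k(t)]>0 \quad\text{under }\mu^*. \]

(b) If $\lam\geq\bv{0}$ belongs to $\Lambda$, some policy makes all queues rate stable under every adversary strategy.

(c) If $\lam\geq\bv{0}$ is interior to $\Lambda$, there are a policy and constants $c,\gamma>0$ such that
\[ \Pr[Q_k(t)>M]\leq ce^{-\gamma M} \]
for all $k$, $t$ and $M\geq0$, under every adversary strategy. In this policy each controller has finite memory, uses fresh shared randomness, and ignores the exogenous arrivals.

Consequently $\Lambda_{\rm rate}=\Lambda_{\rm mean}=\Lambda\cap[0,\infty)^K$, and all four regions have the same interior.
\end{thm}

The last sentence follows from (a)--(c) and (\ref{eq:lattice}), because the bound in (c) implies strong stability. Part (a) is proved in Section \ref{sec:nec}, and parts (b) and (c) in Section \ref{sec:alg}.

The theorem also applies, with a known start, if every controller is told the signals of all the others after a fixed delay of $d$ slots. Following \cite{nmt}, add the last $d$ signal vectors to the state. Introduce one coordinator who sees the delayed signals and chooses, on each slot and for each $i$, a map from the last $d$ signals of controller $i$ to $\script{A}_i$. Its pure policies generate the same behaviors as those of the original controllers, and A1 holds with $N=1$.

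\section{A Necessary Condition for Stability}\label{sec:nec}

Fix $\lam\in\mathbb{R}^K$ and define the \emph{deficit}
\[ D(t)=\sum_{k=1}^K\max\left[\sum_{n=0}^{t-1}(\lambda_k+x_k(n)),\,0\right]. \]

\begin{defn}
A situation $U$ is \emph{good} for $\lam$ if, for every mixed scenario $\mu$ for $U$, there is a mixed policy $\pi$ for $U$ with
\begin{equation}\label{eq:good}
\liminf_{t\to\infty}\frac{\E_{\pi,\mu}[D(t)]}{t}=0.
\end{equation}
\end{defn}

This is a weak requirement. The policy may depend on $\mu$, and the deficit need only be small along a sequence of times that also depends on $\mu$. We show that $\lam\in\Lambda$ whenever $U_0$ is good. This takes three preliminary lemmas, none of which uses A1 or A2.

\begin{lem}\label{lem:hom}
If $U$ is good and there is a homomorphism $\phi:V\to U$, then $V$ is good.
\end{lem}
\begin{proof}
Given a mixed scenario for $V$, take its image under $(v,\tau)\mapsto(\phi(v),\tau)$. Choose a mixed policy for $U$ that satisfies (\ref{eq:good}) against this image. Replace each of its pure policies $\sigma$ by $\sigma'_i(v,h)=\sigma_i(\phi(v),h)$. This is a pure policy for $V$ because $\phi$ preserves the relations. Since $\phi$ also preserves states, the law of the outcomes is unchanged.
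\end{proof}

\begin{lem}\label{lem:guess}
Let $U$ be good, let $\mu$ be a mixed scenario for $U$, and let $\epsilon>0$. There is a plan $p$ such that $U^p$ is good and
\[ \E_{p,\mu}[D(L_p)]<\epsilon L_p. \]
\end{lem}
\begin{proof}
Let $\script{P}$ be the set of plans $p$ for $U$ such that $U^p$ is not good. This set is at most countable. For each $p\in\script{P}$ there is a mixed scenario $\mu_p$ for $U^p$ such that
\begin{equation}\label{eq:spoil}
\liminf_{t\to\infty}\frac{\E_{\pi',\mu_p}[D(t)]}{t}>0
\end{equation}
for every mixed policy $\pi'$ for $U^p$.

Define a mixed scenario $\nu_p$ for $U$ as follows. Draw $(r,\tau)$ from $\mu_p$, and start in the initial case of the run $r$. On the first $L_p$ slots, play the adversary actions listed in $r$, ignoring all signals. Afterward, apply $\tau$ to the signals generated from slot $L_p$ onward.

Let $\bar\mu$ be a mixture that gives positive weight to $\mu$ and to every $\nu_p$. Since $U$ is good, some $\pi$ satisfies (\ref{eq:good}) against $\bar\mu$. Because $D(t)\geq0$, the same $\pi$ satisfies (\ref{eq:good}) against $\mu$ and against every $\nu_p$.

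Let $\sigma$ have distribution $\pi$. Suppose that, with probability $q>0$, its restriction to the first $L=L_p$ slots equals some given $p\in\script{P}$. On this event define
\[ \sigma'_i(r,h)=\sigma_i\big(u,\ o_i(0)\cdots o_i(L-1)\,h\big), \]
where $u$ and the signals $o_i(\cdot)$ are read from $r$. This is a pure policy for $U^p$. Let $\pi'$ be its conditional distribution.

Now run $\pi$ against $\nu_p$. Condition on a $\sigma$ that extends $p$ and on the pair $(r,\tau)$, recalling that the two are drawn independently. The first $L$ slots reproduce $r$ with probability $P(r)$. If they do, the network evolves from slot $L$ exactly as it would under $\sigma'$ in the scenario $(r,\tau)$. Let $D'(t)\geq0$ be the deficit computed from slots $L,\ldots,L+t-1$ alone. Then
\[ \E_{\pi,\nu_p}[D'(t)]\geq q\,\Big(\min_{r\in U^p}P(r)\Big)\,\E_{\pi',\mu_p}[D(t)]. \]
The minimum is positive because $U^p$ is finite. Also, $|D(L+t)-D'(t)|$ is bounded uniformly in $t$. By (\ref{eq:spoil}), $\pi$ violates (\ref{eq:good}) against $\nu_p$, a contradiction.

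So no plan in $\script{P}$ occurs with positive probability as a restriction of $\sigma$. Choose $L\geq1$ with $\E_{\pi,\mu}[D(L)]<\epsilon L$. This expectation is an average of $\E_{p,\mu}[D(L)]$ over plans $p\notin\script{P}$ of length $L$, and one of them does at least as well as the average.
\end{proof}

\begin{lem}\label{lem:minimax}
Let $U$ be good and let $\epsilon>0$. There is a distribution $\rho$ on finitely many plans $p$, each with $U^p$ good, such that for every scenario $e$,
\[ \E_{\rho,e}[D(L)]\leq\epsilon\,\E_\rho[L]. \]
\end{lem}
\begin{proof}
For each plan $p$ with $U^p$ good, define
\[ f_p(e)=\frac{\E_{p,e}[D(L_p)]}{L_p}. \]
This depends on $e=(u,\tau)$ only through $u$ and finitely many values of $\tau$, so it is continuous. Hence $\{\mu:\int f_p\,d\mu<\epsilon\}$ is open in the topology of weak convergence. By Lemma \ref{lem:guess}, these sets cover the space of mixed scenarios. That space is compact, so the sets belonging to finitely many plans $p_1,\ldots,p_J$ already cover it. Let $L_1,\ldots,L_J$ be their lengths.

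The vector $(f_{p_1}(e),\ldots,f_{p_J}(e))$ takes finitely many values. Use these values as the columns of a matrix. Against every distribution on the columns, some row has expected entry less than $\epsilon$. By the minimax theorem for matrix games, there is a probability vector $(\theta_1,\ldots,\theta_J)$ with
\[ \sum_{j=1}^J\theta_jf_{p_j}(e)\leq\epsilon\quad\text{for all }e. \]
Put $Z=\sum_j\theta_j/L_j$, and let $\rho$ choose $p_j$ with probability $\theta_j/(ZL_j)$. Then $\E_\rho[L]=1/Z$, and
\[ \E_{\rho,e}[D(L)]=\frac1Z\sum_{j=1}^J\theta_jf_{p_j}(e)\leq\frac{\epsilon}{Z}. \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Suppose $U_0$ is good for $\lam$, and let $\script{G}$ be the set of good members of $\script{R}$. We claim that a plan $p$ for $U\in\script{G}$ is $\script{G}$-safe whenever $U^p$ is good.

Under A2, the map $r\mapsto s(r)$ is a homomorphism from $U^p$ to $U_0\in\script{G}$. Under A1, $U^p$ is nested and so is equivalent to some $V\in\script{R}$. The homomorphism $V\to U^p$ and Lemma \ref{lem:hom} give $V\in\script{G}$. The homomorphism $U^p\to V$ then shows that $p$ is $\script{G}$-safe. This proves the claim.

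Apply Lemma \ref{lem:minimax} to each $U\in\script{G}$. Since $\sum_{n<L}(\lambda_k+x_k(n))\leq D(L)$, the resulting frame rule satisfies (\ref{eq:support}). This holds for every $\epsilon>0$, and so $\lam\in\Lambda$.

It follows that, for each rational vector $\lam'\notin\Lambda$, there is a mixed scenario for $U_0$ against which no mixed policy satisfies (\ref{eq:good}) for $\lam'$. Let $\mu^*$ be a mixture that gives positive weight to each of these countably many mixed scenarios.

Now take any $\lam\geq\bv{0}$ outside $\Lambda$. Since $\Lambda$ is closed, there is a rational $\lam'\leq\lam$ outside $\Lambda$. The deficit is non-decreasing in the rate vector, so every policy has $\liminf_t\E[D(t)]/t>0$ under $\mu^*$. By (\ref{eq:sandwich}),
\[ \sum_{k=1}^KQ_k(t)\geq D(t)-\sum_{k=1}^K\left|\sum_{n=0}^{t-1}(a_k(n)-\lambda_k)\right|. \]
The last term has expectation $O(\sqrt t)$, which proves (a).
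\end{proof}

\section{The Restart Algorithm}\label{sec:alg}

\subsection{Description of the Algorithm}

Fix $\script{G}$. For each $U\in\script{G}$ and each $\script{G}$-safe plan $p$ for $U$, fix a homomorphism from $U^p$ into a member of $\script{G}$.

Time is divided into frames that start at slots $0=t_0<t_1<\cdots$. At slot $t_j$ there is a situation $U_j\in\script{G}$, known to all controllers, and a case $u_j\in U_j$ with two properties:
\begin{itemize}
\item The true state $s(t_j)$ equals $s(u_j)$.
\item Controller $i$ knows the $\sim_i$ class of $u_j$.
\end{itemize}
These hold for $j=0$. Given a frame rule, frame $j$ proceeds as follows.
\begin{enumerate}
\item The controllers use fresh shared randomness to draw a plan $p_j$ from $\rho_{U_j}$.
\item They execute $p_j$, using only the signals of the current frame. Controller $i$ can do this because it knows the class of $u_j$. With probability $1$, the result is a run $r_j\in U_j^{p_j}$ with initial case $u_j$.
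\item Let $\phi:U_j^{p_j}\to U_{j+1}$ be the fixed homomorphism, and set $u_{j+1}=\phi(r_j)$.
\end{enumerate}

Controller $i$ knows the $\sim_i$ class of $r_j$, and this determines the $\sim_i$ class of $\phi(r_j)$. Since $\phi$ preserves states, both properties hold for $j+1$. If the same rule is always used, a controller need only store $U_j$, $p_j$, its class, and its signals from the current frame. This is a finite memory.

Let $\script{H}_j$ be the $\sigma$-field generated by the adversary's seed, the plans $p_0,\ldots,p_{j-1}$, and the outcomes before slot $t_j$. Given $\script{H}_j$, the case $u_j$ and the adversary's continuation form a fixed scenario for $U_j$, and $p_j$ has distribution $\rho_{U_j}$. Thus, if the rule used in frame $j$ supports $\lam$ with tolerance $\epsilon$, then (\ref{eq:support}) gives
\begin{equation}\label{eq:drift}
\E\left[\sum_{n=t_j}^{t_{j+1}-1}(\lambda_k+x_k(n)-\epsilon)\,\Big|\,\script{H}_j\right]\leq0.
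\end{equation}

\subsection{Algorithm Performance}

We need a standard type of drift bound, stated here for frames of random length.

\begin{lem}\label{lem:tail}
Let $|z(n)|\leq z_{max}$, and let $0=t_0<t_1<\cdots$ be random slots with $t_{j+1}-t_j\leq\ell$. Put $Z_j=\sum_{n=t_j}^{t_{j+1}-1}z(n)$. Suppose that, for some filtration $\script{H}_j$ and some $\delta>0$, $t_j$ is $\script{H}_j$-measurable, $Z_j$ is $\script{H}_{j+1}$-measurable, and $\E[Z_j|\script{H}_j]\leq-\delta$. Then
\[ \Pr[W[z](t)>M]\leq ce^{-\gamma M}\quad\text{for all }t\text{ and all }M\geq0, \]
where $c,\gamma>0$ depend only on $z_{max}$, $\ell$ and $\delta$.
\end{lem}
\begin{proof}
See Appendix B.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Choose $\delta>0$ and $\script{G}$ with $\lam+3\delta\bv{1}\in\Lambda(\script{G})$. In every frame, use one fixed rule that supports $\lam+3\delta\bv{1}$ with tolerance $\delta$. Frame lengths are bounded because $\script{G}$ is finite.

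By (\ref{eq:drift}), and because frames have at least one slot, Lemma \ref{lem:tail} applies to $z(n)=\lambda_k+\delta+x_k(n)$. It also applies to $z'(n)=a_k(n)-\lambda_k-\delta$, with frames of length one. By (\ref{eq:sandwich}),
\[ Q_k(t)\leq C+W[z](t)+W[z'](t). \]
A union bound gives (c), with constants that do not depend on the adversary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\lam\in\Lambda(\script{G})$. For each integer $m\geq1$, choose a rule for $\script{G}$ that supports $\lam$ with tolerance $1/m$, and let $\ell_m$ be the length of its longest plan. In frame $j$ use rule
\[ m(j)=\max\{m\leq j+1:\ \ell_m\leq\ell_1+j^{1/4}\}. \]
Then $m(j)\to\infty$. Let $\epsilon(n)$ be the tolerance in force on slot $n$, so that $\epsilon(n)\to0$.

Fix $k$, and let $Z_j$ be the sum of $\lambda_k+x_k(n)-\epsilon(n)$ over frame $j$. By (\ref{eq:drift}), $\E[Z_j|\script{H}_j]\leq0$. The martingale
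\[ X_J=\sum_{j=0}^{J-1}\big(Z_j-\E[Z_j|\script{H}_j]\big) \]
has increments bounded by $O(1+j^{1/4})$. Since $\sum_{j\geq1}j^{1/2}/j^2<\infty$, the strong law for martingales gives $X_J/J\to0$ with probability $1$.

Any interval of slots before $t$ consists of consecutive complete frames and at most two partial frames, all with index less than $t$. The sum of $Z_j$ over $j_1\leq j<j_2$ is at most $X_{j_2}-X_{j_1}$. Therefore
\[ W[\lambda_k+x_k](t)\leq2\max_{J\leq t}|X_J|+\sum_{n=0}^{t-1}\epsilon(n)+O(t^{1/4}), \]
which is $o(t)$ with probability $1$. The strong law of large numbers also gives $W[a_k-\lambda_k](t)=o(t)$. Rate stability follows from (\ref{eq:sandwich}).
\end{proof}

\section{Counter-Examples}\label{sec:counter}

\subsection{With Two Controllers the Four Regions Can All Differ}\label{sec:two}

By a \emph{box} we mean a set $\{\lam:0<\lambda_k<c_k\text{ for all }k\}$, where the vector $\bv{c}$ has positive components.

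\begin{thm}\label{thm:two}
Let $\Gamma_{\rm strong}$, $\Gamma_{\rm rate}$, $\Gamma_{\rm steady}$ and $\Gamma_{\rm mean}$ be finite, possibly empty, unions of boxes in $\mathbb{R}^K$ that satisfy the inclusions in (\ref{eq:lattice}). Let $0<\eta\leq1$. There is a network with two controllers, a known start and no adversary whose four regions have these four sets as their interiors. In this network, controller $1$ receives its own private signal and also a copy of the signal of controller $2$, erased independently on each slot with probability $\eta$.
\end{thm}

For $K=1$ the regions are intervals, so (\ref{eq:lattice}) is the only restriction on the four capacities. The construction forces the controllers to spell out two aperiodic words, and the words then drive the service process.

\emph{The words.} Let ${\rm bin}(n)$ be the binary expansion of $n$, with least significant digit first. Using two more letters $F$ and $\#$, define the infinite concatenations
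\[ \zeta^{(1)}=\prod_{n\geq1}F^n\#,\qquad \zeta^{(2)}=\prod_{n\geq1}{\rm bin}(n)\,F^{2^n}\#. \]
We call the $n$th factor \emph{row $n$}. Each word satisfies
\begin{equation}\label{eq:fixed}
\zeta=w\,\Phi(\zeta),
\end{equation}
where $w$ is its first row and $\Phi$ is a finite automaton that prints a non-empty string for each letter it reads.

For $\zeta^{(1)}$, the automaton prints $F$ on reading $F$, and $F\#$ on reading $\#$. For $\zeta^{(2)}$, it keeps a carry bit $\kappa$, initially $1$. On a digit $d$, it prints $d+\kappa\bmod2$ and replaces $\kappa$ by $d\kappa$. On $F$, it prints $1FF$ if $\kappa=1$ and $FF$ otherwise, and sets $\kappa=0$. On $\#$, it prints $\#$ and sets $\kappa=1$. In both cases $\Phi$ turns row $n$ into row $n+1$, which gives (\ref{eq:fixed}).

\emph{The tests.} On slot $0$ the network secretly tosses a fair coin to make one controller the \emph{writer} and the other the \emph{reader}. It then runs one test for each word, with the same writer in both. A test stores the state of its automaton $\Phi$ and a buffer, which initially holds $w$. Each slot $t\geq1$ is a \emph{tick} of the test with probability $1/2$, independently over slots and tests. On a tick:
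\begin{enumerate}
\item If the buffer is empty, the reader is queried for a letter. The letter is fed to $\Phi$, and the output is put in the buffer.
\item The writer is queried for a letter. It is compared with the first letter of the buffer, which is then removed.
\end{enumerate}
A mismatch sets a permanent \emph{failure} flag. The tests continue after a failure, but all service stops.

The action of a controller contains one letter for each test, which is used only if it is queried. Its private signal consists of two bits, which say whether it will be queried in each test on the next slot. Ticks are drawn one slot ahead for this purpose. Controller $1$ also receives the erasure channel output described in the theorem. The buffers have bounded length, so the state set is finite.

\begin{lem}\label{lem:force}
There is a pure policy that never fails. Under any pure policy with failure probability zero, the answers of the writer spell $\zeta^{(1)}$ and $\zeta^{(2)}$ with probability $1$.
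\end{lem}
\begin{proof}
Fix one test and write its word as $\zeta=\zeta_1\zeta_2\cdots$. By (\ref{eq:fixed}), as long as the answers of the reader form a prefix of $\zeta$, so do the letters that have entered the buffer. Hence there is no mismatch if both controllers answer $\zeta_m$ to their $m$th query, for all $m$.

Now take a pure policy with failure probability zero. Call a signal history \emph{plain} if it belongs to controller $2$, or if it belongs to controller $1$ and every copy in it is erased. We show by induction on $m$ that, after any plain history announcing its $m$th query in this test, a controller answers $\zeta_m$.

Fix such a history. With positive probability, its owner is the writer, all copies so far are erased, and the ticks of both tests match the history. On this event the histories of the reader are also plain. The reader has been queried at most $m-1$ times, including the current slot, because it is not queried on the first tick. By the induction hypothesis its answers form a prefix of $\zeta$. (For $m=1$ it has given none.) The letter now at the head of the buffer is therefore $\zeta_m$, and the writer must answer $\zeta_m$. This completes the induction.

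Every history of controller $2$ is plain, so controller $2$ always spells $\zeta$. If it is the writer, we are done. If it is the reader, the buffer delivers $\zeta$, and the writer must match it.
\end{proof}

\emph{The service.} The answers of the writer drive two further finite state processes.

Let $g_1(t)=2$ if the number of letters $\#$ written in the first test before slot $t$ is even, and let $g_1(t)=0$ otherwise. This process alternates more and more slowly.

In the second test, the network tosses a fair coin for each digit written. If all coins of a row show heads, that row has an \emph{outage}, which lasts from just after its first $F$ through the slot of its $\#$. Let $g_2(t)=0$ during outages and $g_2(t)=1$ otherwise. When the writer spells $\zeta^{(2)}$, outages occur independently over rows, and row $n$ has one with probability
\begin{equation}\label{eq:outage}
2^{-\lfloor\log_2n\rfloor-1}\in\left[\frac1{2n},\frac1n\right].
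\end{equation}

\begin{lem}\label{lem:types}
Suppose the writer spells both words, $\bv{y}(t)=\bv{0}$, and $0<\lambda_k<c_k$ for all $k$. Then the stability of every queue is as follows:
\begin{center}
\begin{tabular}{l|cccc}
$\bv{b}(t)$ & strong & rate & steady & mean rate\\ \hline
$\bv{c}$ & yes & yes & yes & yes\\
$g_1(t)\bv{c}$ & no & yes & no & yes\\
$g_2(t)\bv{c}$ & no & no & yes & yes\\
$g_1(t)g_2(t)\bv{c}$ & no & no & no & yes
\end{tabular}
\end{center}
If instead $\lambda_k>c_k$, then queue $k$ is not mean rate stable under any of these four service processes.
\end{lem}
\begin{proof}
See Appendix C.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
On slot $0$, controller $1$ selects one option from a finite menu, and the choice is stored permanently in the state. For each box listed in $\Gamma_{\rm strong}$, $\Gamma_{\rm rate}$, $\Gamma_{\rm steady}$ or $\Gamma_{\rm mean}$, the menu has an option that uses the vector $\bv{c}$ of that box with the service in the first, second, third or fourth line of the table, respectively. One further option gives no service. We set $\bv{y}(t)=\bv{0}$ throughout.

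Let all components of $\lam$ be positive. A policy that fails with positive probability has linearly growing expected backlog, so it is stable in none of the four senses. Under any other policy, Lemma \ref{lem:force} shows that the writer spells both words. The option chosen on slot $0$ is independent of the arrivals and of the network's coins. The law of the backlog is thus a finite mixture of the laws for the individual options. Such a mixture is stable in a given sense exactly when every component of positive weight is. Conversely, each option can be selected and run without failure.

By Lemma \ref{lem:types} and the assumed inclusions, each region contains the corresponding set $\Gamma$, and its points with positive components lie in the closure of $\Gamma$. The set $\Gamma$ is open. If $\lam$ is interior to the region, then $\lam$ has positive components and $\lam+\delta\bv{1}$ lies in the closure of one of the boxes of $\Gamma$ for some $\delta>0$. Hence $\lam\in\Gamma$.
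\end{proof}

\subsection{Only Nested Architectures Guarantee Invariance}

An \emph{architecture} is a list of subsets $I_1,\ldots,I_N$ of a finite set of sensors. A network has this architecture if each outcome contains a reading for every sensor, and $o_i$ is the list of readings of the sensors in $I_i$.

\begin{thm}\label{thm:dichotomy}
For a given architecture, the following are equivalent.

(a) The sets $I_1,\ldots,I_N$ are totally ordered by inclusion.

(b) In every network with this architecture and a known start, the four regions have the same interior.

If (a) fails, all four interiors can be different, even with one queue and no adversary.
\end{thm}
\begin{proof}
If (a) holds, then A1 holds after the controllers are renumbered, and Theorem \ref{thm:main} gives (b). If (a) fails, there are two controllers that each read a sensor the other does not. Make all other sensors constant, and let the actions of all other controllers have no effect. Now apply Theorem \ref{thm:two} with $\eta=1$ and $K=1$.
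\end{proof}

\subsection{Constraints in Expectation Break Invariance}

A time average constraint can be enforced with probability $1$ by stabilizing a virtual queue, and Theorem \ref{thm:main} treats this as one more queue. In \cite{neely}, constraints are imposed on time average \emph{expectations}. With a hidden, action dependent state, that formulation can destroy invariance even for one controller.

Consider two queues and a server that offers one unit per slot to the queue at which it sits. There is a hidden fair bit. On each slot the controller sees this bit, flipped independently with probability $1/4$. To move the server to the other queue, the controller must name the bit. If it is right, the server moves and a new independent bit is drawn. If it is wrong, the network enters a permanent \emph{fallback} state, in which both queues are offered one unit per slot.

Let the cost be $1$ per slot in fallback and $0$ otherwise. Require the limiting time average expected cost to be at most $1/2$. This says that fallback occurs with probability at most $1/2$.

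\begin{thm}\label{thm:expect}
In this network, let $\lambda_1,\lambda_2>0$. If $\lambda_1+\lambda_2\leq1$, some policy meets the constraint and makes both queues rate stable. No policy meets the constraint and makes both queues steady state stable.
\end{thm}
\begin{proof}
For the first claim, suppose the $n$th visit of the server is to queue $k$. Collect $\lceil\lambda_k(n+n_0)\rceil$ samples and name the majority. By Hoeffding's inequality, the error probability is at most $e^{-\lambda_k(n+n_0)/8}$. These probabilities sum to at most $1/2$ when $n_0$ is large. The time average service to queue $k$ converges to $\lambda_k/(\lambda_1+\lambda_2)$ if there is no fallback, and to $1$ otherwise. Fact 2, applied conditionally on each event, gives rate stability.

For the second claim, take any policy that meets the constraint. A guess based on at most $m$ samples of the current bit is wrong with conditional probability at least $1/(1+3^m)$. Hence the expected number of such guesses, up to and including the first error, is at most $1+3^m$. This holds for all $m$. So, almost surely on the event of no fallback, the number of moves before slot $t$ is $o(t)$.

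Fix $m$, and let $E_t$ be the event that fallback never occurs and that there is no move in the $m$ slots before $t$. By Fatou's lemma, the time average of $\Pr[E_t]$ has limit inferior at least $1/2$. On $E_t$, one of the queues has had no service for $m$ slots. Thus
\[ \sum_{k=1}^2\Pr[Q_k(t)>M]\geq\Pr[E_t]-\sum_{k=1}^2\Pr\left[\sum_{n=0}^{m-1}a_k(n)\leq M\right]. \]
Take time averages and then let $m\to\infty$. For every $M$, the time average of the left side has limit inferior at least $1/2$. Hence the queues are not both steady state stable.
\end{proof}

\section*{Appendix A --- Proof of Lemma \ref{lem:finite}}

In a nested situation, let $\sim_0$ be equality and let $\sim_{N+1}$ relate all pairs. Each $\sim_i$ class is a union of $\sim_{i-1}$ classes. Define the \emph{type} of a $\sim_0$ class $\{u\}$ to be $s(u)$. For $i\geq1$, define the type of a $\sim_i$ class to be the set of types of the $\sim_{i-1}$ classes it contains. There are finitely many possible types at each level.

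We claim that if $X$ and $Y$ are $\sim_i$ classes of the same type, in any two nested situations, then there is a homomorphism $X\to Y$. For $i=0$ this is immediate. For $i\geq1$, use the induction hypothesis to map each $\sim_{i-1}$ class of $X$ into a $\sim_{i-1}$ class of $Y$ of the same type. The combined map preserves states. For $j<i$, two cases related by $\sim_j$ lie in the same $\sim_{i-1}$ class, so their relation is preserved. For $j\geq i$, all cases of $Y$ are related by $\sim_j$. This proves the claim.

Taking $i=N+1$ shows that two nested situations of the same type are equivalent. \hfill$\square$

\section*{Appendix B --- Proof of Lemma \ref{lem:tail}}

Put $B=\ell z_{max}$ and $\gamma=\delta/B^2$. Since $|Z_j|\leq B$, Hoeffding's lemma gives
\[ \E[e^{\gamma Z_j}|\script{H}_j]\leq e^{-\gamma\delta+\gamma^2B^2/2}=e^{-\gamma\delta/2}. \]
Call the right side $q$, so that $q<1$. For a fixed slot $v$, the events $\{t_j=v\}$ are disjoint over $j$. Markov's inequality therefore gives, for all $n\geq1$ and all $M'$,
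\[ \sum_{j\geq0}\Pr[t_j=v,\ Z_j+\cdots+Z_{j+n-1}>M']\leq q^ne^{-\gamma M'}. \]

Suppose $W[z](t)>M\geq2B$. The maximizing interval consists of $n$ complete frames and at most two partial frames. The partial frames contribute at most $2B$, so $n\geq1$ and the complete frames contribute more than $M-2B$. The first complete frame starts at one of the $(n+1)\ell$ slots preceding $t$. A union bound yields
\[ \Pr[W[z](t)>M]\leq e^{-\gamma(M-2B)}\sum_{n\geq1}(n+1)\ell q^n. \]
The series converges. Enlarging the constant covers $M<2B$. \hfill$\square$

\section*{Appendix C --- Proof of Lemma \ref{lem:types}}

Fix a queue $k$. The arrivals, the ticks of the two tests, and the outage coins are mutually independent. In each test, the gaps $G_1,G_2,\ldots$ between ticks are i.i.d.\ and geometric with mean $2$.

\emph{Constant service.} Lemma \ref{lem:tail} with frames of length one, together with (\ref{eq:sandwich}), gives strong stability. Fact 1 gives the other three forms.

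\emph{Service $g_1(t)\bv{c}$.} During the $m$th gap of the first test, $g_1$ has a deterministic value $v_m\in\{0,2\}$. The rows have lengths $2,3,4,\ldots$, so the averages of the $v_m$ converge to $1$. By Kolmogorov's strong law, both $\sum_{m\leq n}v_mG_m$ and $\sum_{m\leq n}G_m$ equal $2n+o(n)$ with probability $1$. Hence $g_1$ has time average $1$. Facts 1 and 2 give rate stability and mean rate stability.

The process $g_1$ changes value $O(\sqrt t)$ times before slot $t$. So for each fixed $m$, the long run fraction of slots preceded by $m$ slots without service is $1/2$, with probability $1$. By independence of the arrivals and bounded convergence,
\[ \liminf_{t\to\infty}\frac1t\sum_{n=0}^{t-1}\Pr[Q_k(n)>M]\geq\frac12\Pr\left[\sum_{n=0}^{m-1}a_k(n)>M\right]. \]
The right side tends to $1/2$ as $m\to\infty$. The queue is not steady state stable, and so it is not strongly stable.

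\emph{Service with the factor $g_2$.} We treat the last two lines of the table together. Let $T_n$ be the first slot after row $n$ of the second test. The first $n$ rows have $2^{n+1}+O(n\log n)$ letters. Thus, with probability $1$, $T_n/2^n\to4$, and an outage in row $n$ starts at slot $(1/2+o(1))T_n$.

By (\ref{eq:outage}) and the second Borel--Cantelli lemma, infinitely many rows have outages. Along those rows, the strong law for the arrivals gives $Q_k(T_n)/T_n\geq\lambda_k/2-o(1)$. The queue is not rate stable, and by Fact 1 it is not strongly stable.

Let $\tilde Q_k(t)$ be the backlog with the same arrivals but with the factor $g_2$ removed from the service. Then $\tilde Q_k(t)\leq Q_k(t)\leq Ct$. We show that
\begin{equation}\label{eq:couple}
\lim_{t\to\infty}\Pr[Q_k(t)\neq\tilde Q_k(t)]=0.
\end{equation}
Choose an integer $J$ with $(2^J-1)(c_k-\lambda_k)>C$. Suppose rows $n-J,\ldots,n$ have no outage. The two queues then have the same service on $[T_{n-J-1},T_n)$. If $Q_k(t)>b_k(t)$ throughout $[T_{n-J-1},T_{n-1})$, the time averages found above give
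\[ Q_k(T_{n-1})\leq T_{n-J-1}\big[C-(2^J-1)(c_k-\lambda_k)+o(1)\big]. \]
With probability $1$, the right side is negative for all large $n$. For such $n$, some slot of $[T_{n-J-1},T_{n-1})$ therefore has $\tilde Q_k(t)\leq Q_k(t)\leq b_k(t)$. The two queues are equal on the next slot, and they remain equal throughout row $n$.

The index $n(t)$ of the row containing slot $t$ tends to infinity and is independent of the outage coins. By (\ref{eq:outage}), the probability of an outage in rows $n(t)-J,\ldots,n(t)$ tends to $0$. This proves (\ref{eq:couple}).

By (\ref{eq:couple}) and the bound $Q_k(t)\leq Ct$, the queue $Q_k$ is mean rate stable because $\tilde Q_k$ is. Also by (\ref{eq:couple}), $Q_k$ is steady state stable exactly when $\tilde Q_k$ is. This completes the table.

\emph{Overload.} In all four cases, the time average service has limit superior at most $c_k$ with probability $1$. If $\lambda_k>c_k$, then (\ref{eq:sandwich}) and Fatou's lemma give $\liminf_t\E[Q_k(t)]/t\geq\lambda_k-c_k>0$. \hfill$\square$

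\end{document}
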